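# Local entropy and noise quantiles: the error rate for arbitrary independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the error rate of learning in a convex class when the noise is independent of the design and satisfies no moment or smoothness assumption. The rate is a fixed point that compares the local packing numbers of the class with the gaps between dyadic quantiles of the noise. It is attained by one procedure, which knows neither the law nor the scale of the noise. The rate is minimax among noise laws with the given quantiles. For every log-concave law, and many others, it is optimal even for a learner who knows the law.

## 1 Introduction

Let $F$ be a class of functions on a probability space $(\Omega,\mu)$ and let $X$ have law $\mu$. A learner receives $N$ independent copies of $(X,Y)$, where $Y=f(X)+W$ for an unknown $f\in F$, and returns $\hat f\in F$. Writing $\|\cdot\|$ for the $L_2(\mu)$ norm, the error is $\mathcal E_p=\|\hat f-f\|^2$. This is the excess squared risk whenever $W\in L_2$ is orthogonal to $F-F$. As in [14], procedures may use the $L_2(\mu)$ distances in $F$.

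**Definition 1.1.** Let $D$ be the unit ball of $L_2(\mu)$, and let $\mathcal M(A,tD)$ be the largest size of a $t$-separated subset of $A$. Put
$$m(r)=\sup_{f\in F}\log\mathcal M\big((F-f)\cap4rD,(r/2)D\big),$$
$$\gamma_M(\eta)=\inf\{r>0:m(r)\le\eta^2r^2N\},\qquad \gamma_Q(\eta)=\inf\{r>0:m(r)\le\eta^2N\}.$$

Mendelson showed that these local parameters can replace the gaussian averages.

**Theorem 1.2** ([14]). *Let $F$ be compact, convex and $L$-subgaussian. Let $W\in L_q$, $q>2$, be orthogonal to $\mathrm{span}(F)$, and set $\sigma=\|W\|_{L_q}$. A procedure tuned to $\sigma$ satisfies*
$$\mathcal E_p\le C\max\{\gamma_M^2(c/\sigma),\gamma_Q^2(c)\}+r_Q^2\exp(-ce^N)$$
*outside an event of probability at most $2\exp(-cN\min\{1,\gamma_M^2(c/\sigma)\})+CN^{1-q/2}\log^qN$. Here $r_Q$ is a fixed point of the gaussian averages of $F$. If $F$ is centrally symmetric and $W$ is an independent gaussian, the maximum is also a lower bound, with other constants.*

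Local entropy rates have since been obtained for star-shaped classes [16], also under finite variance and contamination [13]. Bounds in terms of gaussian averages now hold for heavy-tailed problems [2]. In these results the noise enters through a single scale. That is adequate for gaussian noise, but it says nothing about Cauchy noise and loses a power of $N$ for uniform noise.

Finer dependence on the noise is understood in special cases. The $\rho$-estimators of [1] exploit a modelled error density, up to possible logarithmic factors. For a location parameter, Compton and Valiant [6] adapt to symmetric log-concave mixtures up to logarithms. Wang and Gao [19] adapt to symmetric log-concave laws up to constants, and describe the Hellinger modulus through quantiles at many scales. Compton and Schramm [5] obtain nearly optimal adaptive bounds for linear regression with symmetric log-concave errors. To our knowledge, the following has not been answered for general classes.

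**Question 1.3.** How does the error rate of a convex class depend on the law of an independent noise? Must the learner know that law?

For $q>2$, call $F$ a *$(q,L)$-class* if it is compact and convex in $L_2(\mu)$ and $\|h\|_{L_q}\le L\|h\|$ for all $h\in F-F$. A compact, convex, $L$-subgaussian class is a $(4,2L)$-class.

**Definition 1.4.** For $j\in\mathbb Z$ let $\alpha_j=(1+2^{-j})^{-1}$ and $w_j=\alpha_{j+1}-\alpha_j$. Let $x_j$ be the $\alpha_j$-quantile of $W$, taken as the midpoint of $\{x:\Pr(W<x)\le\alpha_j\le\Pr(W\le x)\}$. With $\ell_j=x_{j+1}-x_j$, set
$$\Phi_W(r)=\sum_{j\in\mathbb Z}w_j\min\{1,r^2/\ell_j^2\},$$
where the minimum is $1$ if $\ell_j=0$. Finally, put
$$\gamma_W(\eta,\delta)=\min\Big\{\mathrm{diam}(F),\ \inf\{r>0:m(r)+\log(1/\delta)\le\eta N\Phi_W(r)\}\Big\}.$$

**Theorem 1.5.** *There are $c_0,c_1>0$, depending only on $q$ and $L$, such that for every $(q,L)$-class $F$, every $N$ and every $0<\delta\le1/8$, some procedure has the following property. Let $f\in F$ and let $W$ be any random variable independent of $X$. If the functions in $F$ have a common mean, or if $W$ is symmetric, then with probability at least $1-\delta$,*
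$$\|\hat f-f\|\le c_1\gamma_W(c_0,\delta).$$

Some centring condition is necessary; see Section 5.

The term $j=0$ alone gives $\Phi_W(r)\ge\frac16\min\{1,r^2/\sigma^2\}$ for every $\sigma\ge\ell_0$. Hence, for $\delta\ge e^{-cN}$,
$$\mathcal E_p\le C\max\Big\{\gamma_M^2(c/\sigma),\ \gamma_Q^2(c),\ \frac{\sigma^2\log(1/\delta)}N\Big\}.$$
Since $\ell_0\le4\|W\|_{L_2}$, this recovers the rate of Theorem 1.2 in the present setting, with exponential confidence and without the additive term. The other terms of $\Phi_W$ can improve the rate by a power of $N$.

**Definition 1.6.** A random variable with distribution function $G$ is *$A$-regular* if its density $p$ is positive and locally Lipschitz on an open interval, vanishes elsewhere, and satisfies $|p'|\,G(1-G)\le Ap^2$ almost everywhere.

For arbitrary $W$, put $W^\sharp=x_J+\ell_JB$. Here $\Pr(J=j)=w_j$, and $B$ is independent of $J$ with density $2\sin^2(\pi x)$ on $[0,1]$.

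Regularity is the condition of Csörgő and Révész [7]. Log-concave densities are $1$-regular, as one sees by integrating the bound $p(y)\le p(x)\exp((y-x)p'(x)/p(x))$ over a tail. The Student, Cauchy, Pareto, Gamma and Beta laws are regular too. The variable $W^\sharp$ has the same quantiles $x_j$ as $W$, and it is symmetric if $W$ is.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, identifying random variables with their laws.

**Theorem 1.7.** *Let $F$ be a $(q,L)$-class and $e^{-N}\le\delta\le1/8$. Let $W$ be independent of $X$, and either $A$-regular or equal to $V^\sharp$ for an arbitrary $V$. For every procedure, even one that knows the law of $W$, there is $f\in F$ with*
$$\Pr\big(\|\hat f-f\|\ge\gamma_W(c_2,\delta)/12\big)>\delta.$$
*Moreover, $\Phi_W(r)\asymp H^2(W,W+r)$ for all $r>0$. The constants depend only on $q$, $L$ and, in the regular case, $A$.*

Thus, for **every** $W$, the fixed point $\gamma_W$ is the minimax rate over noise laws with the same dyadic quantiles (symmetric ones, if $F$ has no common mean). For regular $W$ it is the rate of the individual law, it is determined by
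$$m(r)+\log(1/\delta)\asymp NH^2(W,W+r),$$
and ignorance of the law affects only the constants.

### 1.1 The idea of the proof of the upper bound

- To compare two functions, we learn a monotone score from the residuals at their midpoint and use it in a two-sample test. The error exponent is of order at least $N\Phi_W$, with no logarithmic loss. Choosing a monotone score by a quadratic criterion follows Feng, Kao, Xu and Samworth [10].
- The tests enter tournaments on successively finer nets, as in Le Cam [12], Birgé [3] and Neykov [15].
- $\Phi_W$ may stay nearly constant over arbitrarily many scales, which would spoil the union bound. At large scales, however, $F$ is almost finite-dimensional. We use this to find a starting ball that skips those scales.

## 2 Preliminaries

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $q$ and $L$. A *dyadic* number is an integer power of $2$. Routine questions of measurability are omitted.

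By convexity, $m$ is nonincreasing. A maximal separated set is a cover, so $k$ successive coverings show that for $f\in F$,
$$\log\mathcal M\big(F\cap(f+8^k(t/2)D),\,tD\big)\le k\,m(t).\tag{2.1}$$

If $W$ is symmetric, take an independent random sign $\epsilon$ and replace $(X,Y)$ by $((X,\epsilon),\epsilon Y)$ and $f(x)$ by $\epsilon f(x)$. This preserves distances and the noise law, and the new noise is independent of the new design. So in proving Theorem 1.5 we may assume that $\mathbb Eh=0$ on $F-F$.

Every $h\in\mathrm{span}(F-F)$ is a multiple of an element of $F-F$. Hölder's inequality therefore gives $\mathbb Eh_+=\frac12\mathbb E|h|\ge c\|h\|$. By the Paley–Zygmund inequality there is $\kappa=\kappa(q,L)\in(0,1)$ with
$$\mu(A_h)\ge\kappa,\qquad\text{where }A_h=\{h\ge4\kappa\|h\|\}.\tag{2.2}$$

**Lemma 2.1.** *For each $d\ge1$ there is an affine space $E_d$, spanned by at most $d$ points of $F$, such that $\rho_d=\sup_{f\in F}\mathrm{dist}(f,E_d)$ is at most $4^{d+1}r$ whenever $m(r)<d$.*

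**Proof.** We use the greedy selection of reduced basis theory. Fix $f_0\in F$, let $E_k$ be the affine span of $f_0,\dots,f_{k-1}$, and let $f_k\in F$ be farthest from $E_k$. We may assume $\rho_d>0$. In the Gram–Schmidt basis,
$$f_k-f_0=\sum_{j\le k}a_{jk}\rho_je_j,\qquad a_{kk}=1,\quad|a_{jk}|\le1,\quad\rho_1\ge\dots\ge\rho_d.$$
By back substitution, $h=\sum_{k\le d}\lambda_k(f_k-f_0)$ satisfies $\sum|\lambda_k|\le2^d\|h\|/\rho_d$. Hence $\mathrm{conv}(f_0,\dots,f_d)$ contains a $d$-dimensional ball of radius $4^{-d}\rho_d$ about its barycentre. If this radius is at least $4r$, comparing volumes gives $m(r)\ge d\log8$. ∎

Write $\Phi=\Phi_W$, and let $G$ be the distribution function of $W$. The function $\Phi$ is positive, continuous, nondecreasing and at most $1$, and $\Phi(t)/t^2$ is nonincreasing. Also $w_j\asymp2^{-|j|}$, and
$$\tfrac32\alpha_j\le\alpha_{j+1}\le2\alpha_j\qquad(j<0).\tag{2.3}$$
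Replacing $W$ by $-W$ exchanges the gaps with indices $j$ and $-j-1$, and preserves $\Phi$.

Define
$$\Theta(t)=\sup_\psi\Big\{2\mathbb E[\psi(W+t)-\psi(W)]-\mathbb E\psi^2(W+t)-\mathbb E\psi^2(W)\Big\},$$
where $\psi$ is bounded and nondecreasing. Let $p_0,p_1$ be densities of $W,W+t$ with respect to a common measure. The integrand $2\psi(p_1-p_0)-\psi^2(p_0+p_1)$ is concave in $\psi$ and maximal at $(p_1-p_0)/(p_0+p_1)\in[-1,1]$. Hence
$$\Theta(t)\le2H^2(W,W+t),\tag{2.4}$$
and truncation restricts the supremum to the set $\mathcal S$ of nondecreasing $\psi:\mathbb R\to[-1,1]$. Since $2y-y^2$ increases on $[-1,1]$, $\Theta$ is nondecreasing. Optimizing over multiples of a bounded monotone $\psi$ gives
$$\big(\mathbb E\psi(W+t)-\mathbb E\psi(W)\big)^2\le\Theta(t)\big(\mathbb E\psi^2(W+t)+\mathbb E\psi^2(W)\big).\tag{2.5}$$

**Lemma 2.2.** *For every $W$ and $t>0$, $\Theta(t)\ge c\Phi(t)$, with $c$ absolute.*

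**Proof.** Fix $j<0$. Set $a_j=\min\{1,t/\ell_j\}$ and $n=\lfloor\ell_j/t\rfloor+1\le2/a_j$. The points $y=x_{j+1}-kt$, $0\le k<n$, satisfy $G(y)\ge\alpha_j$. The product of their ratios $G(y-t)/G(y)$ is at most $\alpha_j/\alpha_{j+1}\le2/3$. So at one of them, say $y_j$, the ratio is at most $1-1/(3n)\le1-a_j/6$.

The function $\chi_j=(\alpha_j/G(y_j))\mathbf 1_{(-\infty,y_j]}$ satisfies
$$0\le\chi_j\le1,\qquad\mathbb E\chi_j(W)=\alpha_j,\qquad\mathbb E[\chi_j(W)-\chi_j(W+t)]\ge a_j\alpha_j/6.$$
Sum over finitely many $j<0$, and put $\psi=-\sum a_j\chi_j$ and $\Sigma=\sum a_j^2\alpha_j$. Then $\mathbb E[\psi(W+t)-\psi(W)]\ge\Sigma/6$. By (2.3),
$$\mathbb E\psi^2(W+t)\le\mathbb E\psi^2(W)\le\sum_{j,k}a_ja_k(2/3)^{|j-k|/2}\sqrt{\alpha_j\alpha_k}\le C\Sigma.$$
Now (2.5) yields $\Theta(t)\ge c\sum_{j<0}w_ja_j^2$. Reflection preserves $\Theta$ and gives the same bound for the sum over $j\ge0$. ∎

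For $\psi\in\mathcal S$ write $e_\psi(z)=\mathbb E\psi(W+z)$ and $n_\psi(z)=\|\psi(W+z)\|_{L_2}$.

**Lemma 2.3.** *Let $a>0$, $\theta=\Theta(a)$ and $k=1+|z-z'|/a$. Then*
$$n_\psi(z')\le n_\psi(z)+k\sqrt\theta,\qquad|e_\psi(z')-e_\psi(z)|\le2k\sqrt\theta\,\big(n_\psi(z)+k\sqrt\theta\big).$$

**Proof.** If $|y-y'|\le a$, then (2.5), applied to a translate of $\psi$, gives
$$|e_\psi(y')-e_\psi(y)|\le\sqrt\theta\,(n_\psi(y)+n_\psi(y')).$$
The same holds for the monotone functions $\psi_+^2$ and $\psi_-^2$. Since $\psi_\pm^2\le\psi_\pm$, each of the norms $\|\psi_\pm(W+y)\|_{L_2}$ changes by at most $\sqrt\theta$ when $y$ moves to $y'$. Only one of them can increase, so $n_\psi(y')\le n_\psi(y)+\sqrt\theta$. Now go from $z$ to $z'$ in at most $k$ such steps. ∎

## 3 The upper bound

We start with a deviation bound for intervals. The exponent $1/3$, being smaller than $1/2$, is what avoids a logarithmic loss in the lemma that follows it.

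**Lemma 3.1.** *Let $P_n$ be the empirical measure of $n$ independent real variables with law $P$, and let $\tau>0$. With probability at least $1-Ce^{-n\tau/8}$, every half-line $T$ and every interval $I\subset T$ satisfy*
$$P(T)\le6P_n(T)+\tau,\qquad P_n(I)\le2P(I)+6\tau+6\tau^{2/3}P(T)^{1/3}.$$
*Here $C$ is absolute and $T=\mathbb R$ is allowed.*

**Proof.** We may assume $n\tau\ge1$. By reflection and the quantile transform, it suffices to treat the uniform law on $[0,1]$ and $T=[0,u]$.

The points $\tau k^{3/2}$, $k\ge0$, define cells, and the $k$-th cell has length $l_k\in[\tau\sqrt k,\frac32\tau\sqrt k]$. By Chernoff's bounds, outside an event of probability at most $\sum_{k\ge1}2e^{-n\tau\sqrt k/8}\le Ce^{-n\tau/8}$, each cell has empirical mass at most $2l_k$, and each cell inside $[0,1]$ has empirical mass at least $l_k/2$.

If $u\ge\tau$, the cells inside $T$ have total length at least $u/3$, which proves the first bound. A cell meeting $T$ has length at most $\frac32(\tau+\tau^{2/3}u^{1/3})$. Covering $I$ by cells proves the second. ∎

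**Lemma 3.2.** *Fix $K\ge1$. There is a rule that receives $a>0$ and $V_1,\dots,V_n$ and returns $\varphi\in\mathcal S$, with the following property. Suppose the $V_i$ are independent copies of $V=W+Z$, where $Z$ is independent of $W$ and $\|Z\|_{L_2}\le Ka$. Set $\theta=\Theta(a)$. Then, with probability at least $1-Ce^{-cn\theta}$,*
$$e_\varphi(a)-e_\varphi(0)\ge c\theta,\qquad n_\varphi^2(0)\le C\theta.\tag{3.1}$$
*The constants depend only on $K$.*

**Proof.** Put $b=3Ka$ and
$$\Delta(\psi)=\mathbb E[\psi(V+b)-\psi(V-b)],\qquad S(\psi)=\mathbb E[\psi^2(V+b)+\psi^2(V-b)].$$
Let $\Delta_n,S_n$ be the empirical versions, and let $\hat\psi$ maximize $2\Delta_n-S_n$ over $\mathcal S$. The maximum exists because only finitely many values of $\psi$ are involved.

*The maximum is large.* Choose $\psi\in\mathcal S$ with value at least $\theta/2$ in the definition of $\Theta(a)$. Then $e_\psi(a)-e_\psi(0)\ge\theta/4$. Also $n_\psi^2(0)+n_\psi^2(a)\le2(e_\psi(a)-e_\psi(0))$, which with (2.5) gives $n_\psi^2(0)\le4\theta$.

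As $\Pr(|Z|\le2Ka)\ge3/4$, monotonicity gives $\Delta(\psi)\ge3\theta/16$, and Lemma 2.3 gives $S(\psi)\le C\theta$. So a small constant multiple $\psi_0$ of $\psi$ has $2\Delta(\psi_0)-S(\psi_0)\ge c\theta$. The summands in $2\Delta_n(\psi_0)-S_n(\psi_0)$ are bounded by $6$ and have second moment at most $18S(\psi_0)$. By Bernstein's inequality, with probability at least $1-e^{-cn\theta}$,
$$2\Delta_n(\hat\psi)-S_n(\hat\psi)\ge c\theta.\tag{3.2}$$

*The maximizer does not overfit.* Work on the event of Lemma 3.1, and let $\psi\in\mathcal S$ be arbitrary. The four functions $\psi_\pm^2(\cdot\pm b)$ are averages of indicators of half-lines, so $S\le6S_n+4\tau$. Next,
$$\psi(x+b)-\psi(x-b)=\int_{-1}^1\mathbf 1\{\psi(x-b)\le t<\psi(x+b)\}\,dt.$$
The set in the integrand is an interval. It lies in $\{\psi(\cdot+b)>t\}$ and in $\{\psi(\cdot-b)\le t\}$, and for $t\neq0$ one of these half-lines has probability at most $S/t^2$. Integrating, $\Delta_n\le2\Delta+12\tau+36\tau^{2/3}S^{1/3}$. By Young's inequality,
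$$2\Delta_n-S_n\le4\Delta-S/12+C\tau\qquad\text{on }\mathcal S.$$
Take $\tau$ to be a small multiple of $\theta$. Then (3.2) gives $\Delta(\hat\psi)\ge c(\theta+S(\hat\psi))$.

*Removing $Z$.* Regard $\hat\psi$ as fixed, and set $\zeta(z)=e_{\hat\psi}(z+b)-e_{\hat\psi}(z-b)\ge0$. We have $\mathbb E\zeta(Z)=\Delta(\hat\psi)$, and Lemma 2.3 gives $\mathbb E\zeta^2(Z)\le C\theta(\theta+S(\hat\psi))$. It follows that
$$S(\hat\psi)\le C\theta,\qquad\mathbb E\zeta(Z)\ge c\theta,\qquad\mathbb E\zeta^2(Z)\le C\theta^2.$$
By the Paley–Zygmund and Markov inequalities, some $z$ satisfies $\zeta(z)\ge c\theta$, $|z|\le Ca$ and $n_{\hat\psi}^2(z-b)\le C\theta$.

Fix an integer $M=M(K)$ large enough that $Ma\ge|z|+b$ for all such $z$, and return
$$\varphi=\frac1{2M}\sum_{k=-M}^{M-1}\hat\psi(\cdot+ka).$$
Telescoping gives $e_\varphi(a)-e_\varphi(0)\ge\zeta(z)/(2M)$, and Lemma 2.3 gives $n_\varphi(0)\le C\sqrt\theta$. ∎

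**Lemma 3.3.** *There is $\varepsilon=\varepsilon(q,L)\in(0,1/2)$ with the following property. For each pair $u,v\in F$ with $s=\|u-v\|>0$, there is a test, not depending on the law of $W$, that names one of them the winner. If $f$ is within $\varepsilon s$ of one of the two, that one wins with probability at least $1-Ce^{-cN\Phi(s)}$.*

**Proof.** We may assume $N\ge3$. Set $h=v-u$, $a=\kappa s$, $\theta=\Theta(a)$ and
$$V=Y-\tfrac12(u+v)(X)=W+Z.$$
Under the hypothesis, $\|Z\|_{L_2}\le s=a/\kappa$. Obtain $\varphi$ from $n=\lfloor N/3\rfloor$ observations by Lemma 3.2 with $K=1/\kappa$. Over $n$ disjoint pairs of the remaining observations, average
$$\xi=\mathbf 1_{A_h}(X)\,\mathbf 1_{A_{-h}}(X')\,\big(\varphi(V)-\varphi(V')\big).$$
Name $v$ the winner if the average is positive, and $u$ otherwise.

Condition on a $\varphi$ satisfying (3.1). Suppose $\beta=f-v$ has $\|\beta\|\le\varepsilon s$, so that $Z=(h/2+\beta)(X)$. On $A_h$,
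$$e_\varphi(Z)\ge e_\varphi(2a+\beta)\ge e_\varphi(a)-C\theta\beta^2/a^2.$$
The second inequality follows from monotonicity when $|\beta|\le a$ and from Lemma 2.3 otherwise. Likewise, $e_\varphi(Z)\le e_\varphi(0)+C\theta\beta^2/a^2$ on $A_{-h}$. By (2.2), for small enough $\varepsilon$,
$$\mathbb E\xi\ge c\kappa^2\theta-C\varepsilon^2\theta/\kappa^2\ge c'\theta.$$
Moreover, $|\xi|\le2$ and $\mathbb E\xi^2\le4\mathbb En_\varphi^2(Z)\le C\theta$. If $f$ is close to $u$ instead, the same argument gives $\mathbb E\xi\le-c'\theta$. Bernstein's inequality completes the proof, since $\theta\ge c\kappa^2\Phi(s)$ by Lemma 2.2. ∎

For the rest of this section fix any $r>0$ with
$$m(r)+\log(1/\delta)\le c_0N\Phi(r),\tag{3.3}$$
where $c_0\le1$ is sufficiently small. The number $r$ appears only in the analysis, and the constants below do not depend on $c_0$.

**Lemma 3.4.** *There is a rule, depending on neither $r$ nor the law of $W$, that returns $g\in F$ and $\hat s\ge0$ as follows. With probability at least $1-\delta/2$ one has $\|g-f\|\le\hat s\le s^*$, where $s^*$ is deterministic and*
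$$\sum_{s\text{ dyadic},\ r\le s\le2s^*}\frac1{N\Phi(s)}\le C.\tag{3.4}$$

**Proof.** *Step 1: the rule.* Fix an integer $d\ge1$. Write $\rho=\rho_d$ and $\tau=C_1d/N$, with $C_1\ge1$ chosen in Step 2. Let $\mathcal A=\{A_h:h\in E_d-E_d,\ h\ne0\}$, a class of VC dimension at most $d$.

For $g\in E_d$ and $A\in\mathcal A$, let $G_{g,A}$ be the empirical distribution function of the residuals $Y_i-g(X_i)$ with $X_i\in A$ (zero if there are none). For a bounded nondecreasing $\Gamma\ge0$, set
$$U_t\Gamma(x)=\kappa^{-1}\sup_{y\ge t}(\rho/y)^2\,\Gamma(x+y).$$
A distribution function $\Gamma$ is a *witness* for $g$ if, for all $A\in\mathcal A$, $x\in\mathbb R$ and $t>t_0:=20\rho/\sqrt\kappa$,
$$G_{g,A}(x-t)\le1.01\,(\Gamma+U_t\Gamma)(x)+\tau,\qquad\Gamma(x)\le1.01\,G_{g,A}(x+t)+\tau.\tag{3.5}$$
Let $K_d$ consist of those $g\in E_d$ that have a witness, and also have one after the signs of the residuals are reversed.

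Among the integers $\log(4/\delta)\le d\le N$ with $K_d\ne\emptyset$, choose one minimizing $\mathrm{diam}(K_d)+\rho_d$. Return that minimum as $\hat s$, together with the projection onto $F$ of a point of $K_d$. If there is no finite minimum, return anything.

*Step 2: the ball contains $f$.* We use a standard consequence of the uniform entropy bound [18, Theorems 2.6.7 and 2.14.1] and Talagrand's inequality [17]. If a class of VC dimension at most $d$ consists of subsets of one event of probability at most $p$, then with probability at least $1-e^{-z}$,
$$\sup|P_N-P|\le C\big(\sqrt{p(d+z)/N}+z/N\big).$$
Let $V$ be any real variable defined jointly with $X$. Apply this bound to the sets $\{X\in A,V\le x\}$ with $\Pr(V\le x)\le2^kd/N$, whose VC dimension is at most $Cd$, taking $z=d+k+2$ for $k=0,1,\dots$. For any fixed $\eta>0$ we obtain, with probability at least $1-e^{-d}/4$,
$$|(P_N-P)(X\in A,V\le x)|\le\eta\Pr(V\le x)+C(\eta)d/N\tag{3.6}$$
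for all $A\in\mathcal A$ and $x\le\infty$. The same holds if every $A$ is intersected with one fixed set.

Let $g_0$ be the projection of $f$ onto $E_d$, and put $\beta=f-g_0$, so that $\|\beta\|\le\rho$. For $A\in\mathcal A\cup\{\Omega\}$, independence and (2.2) give
$$\Pr(X\in A,\ W+\beta(X)\le x-t)\le\mu(A)\,(G+U_tG)(x),$$
$$\Pr(X\in A,\ |\beta(X)|\le t_0,\ W\le x)\ge\tfrac{399}{400}\,\mu(A)\,G(x).$$
For the first bound, note that $G(x-t-\beta)$ is at most $G(x)$ if $|\beta|\le t$, and at most $\kappa(\beta/\rho)^2U_tG(x)$ otherwise. The second follows from Chebyshev's inequality.

Apply (3.6) with $V=W+\beta(X)$, and again with $V=W$ and the sets $A\cap\{|\beta|\le t_0\}$. Take $\eta$ to be a small multiple of $\kappa$, and then take $C_1$ large. If $\tau\ge1$, (3.5) is trivial. Otherwise the case $x=\infty$ gives $|P_N(A)-\mu(A)|\le2\eta$, and dividing by $P_N(A)$ shows that $G$ is a witness for $g_0$.

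The same applies to the reversed residuals, so $g_0\in K_d$ with probability at least $1-e^{-d}$. With probability at least $1-\delta/2$ these events hold for all $d\ge\log(4/\delta)$, and then $\|g-f\|\le\hat s$. We work on this event from now on.

*Step 3: the size of $K_d$.* We claim that $\mathrm{diam}(K_d)+\rho\le Ct$ whenever $t>0$ and $j\in\mathbb Z$ satisfy
$$t\ge\ell_j,\qquad\tau\le\frac{w_j}{20},\qquad\frac{\rho^2\Phi(t)}{\kappa t^2}\le\frac{w_j}{500}.\tag{3.7}$$
By reflection, assume $j<0$. Since $\Phi(t)\ge w_j$, we have $t>t_0$.

The operator $U=U_t$ is monotone and sublinear, commutes with translations, and satisfies $U1\le1/400$. Since $(y+y')/(yy')\le2/t$ for $y,y'\ge t$, it also satisfies $UU\Gamma\le U\Gamma/100$.

Let $g\in K_d\setminus\{g_0\}$ have witness $\Gamma$. Put $h=g_0-g$ and $b=4\kappa\|h\|$. By the definition of $A_{\pm h}$,
$$G_{g,A_h}(x)\le G_{g_0,A_h}(x-b),\qquad G_{g_0,A_{-h}}(x)\le G_{g,A_{-h}}(x-b).$$
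Combining these with (3.5) for $g$ and for $g_0$ gives
$$\Gamma(x)\le1.01^2\,(G+UG)(x+2t-b)+3\tau,$$
and the same inequality with $G$ and $\Gamma$ exchanged. Substituting one into the other,
$$G(x)\le1.05\,(G+3UG)(x+4t-2b)+7\tau.\tag{3.8}$$

For $y\ge t$, let $k\le0$ be the largest index with $x_k\le x_j+y$. Then $k>j$ and $\ell_{k-1}\le y$, so (2.3) gives $G(x_j+y)\le8w_{k-1}\le8\Phi(y)$. Hence
$$UG(x_j)\le8\rho^2\Phi(t)/(\kappa t^2)\le8w_j/500.$$
If $2b-4t>\ell_j$, then (3.8) at $x=x_{j+1}$ yields $\alpha_{j+1}\le1.05\alpha_j+w_j/2$. This contradicts $\alpha_j\le2w_j$. Therefore $8\kappa\|h\|\le5t$, and the claim follows.

*Step 4: counting scales.* Put $d_j=\lfloor Nw_j/(20C_1)\rfloor$, and call $j$ *good* if $d_j\ge m(r)+\log(4/\delta)$. By (3.3), every other index has $w_j\le Cc_0\Phi(r)$. The weights decay geometrically, so for small $c_0$ these indices have total weight at most $\Phi(r)/2$. The finitely many good indices thus contribute at least half of $\Phi(r)$.

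Let $j$ be a good index with the smallest $\ell_j$, and set
$$\bar\rho=(500/\kappa)^{1/2}\,4^{d_j+1}\max\{r,\ell_j\}.$$
Since $\Phi(\bar\rho)\ge w_j$, there is $t\ge\bar\rho$ with $\Phi(t)=w_j(t/\bar\rho)^2$. By Lemma 2.1, (3.7) holds for $d=d_j$. Hence $\hat s\le s^*:=Ct$.

To verify (3.4), recall that $N\Phi(r)\ge1$ and $Nw_j\ge d_j\ge1$, and split the sum into four ranges.

- If $r\le s\le\ell_j$, the good indices give $\Phi(s)\ge(s/r)^2\Phi(r)/2$.
- If $\max\{r,\ell_j\}\le s\le\bar\rho$, then $N\Phi(s)\ge Nw_j\ge d_j$, and there are at most $Cd_j$ such scales.
- If $\bar\rho\le s\le t$, then $\Phi(s)\ge(s/t)^2\Phi(t)=w_j(s/\bar\rho)^2$.
- At most $C$ scales lie in $[t,2s^*]$.

Each range contributes at most a constant. ∎

**Proof of Theorem 1.5.** For each dyadic $s$, fix a maximal $(\varepsilon s/4)$-separated set $\mathcal V_s\subset F$. A *round at scale $s$* updates a point $g\in F$ as follows. Run the tests of Lemma 3.3 on all pairs in $\mathcal V_s\cap(g+2sD)$. For $u$ in this set, let $R(u)$ be the largest distance from $u$ to a point that beats it, or $0$ if none does. Replace $g$ by a minimizer $g'$ of $R$. If the set is empty, keep $g$.

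Start from the output of Lemma 3.4. If $\hat s=0$, return $g$. Otherwise let $s_0$ be the least dyadic number with $s_0\ge\hat s$, and play rounds at scales $s_0,s_0/2,\dots$. A round at scale $s$ moves the point by at most $2s$, so the points converge to some $\hat f\in F$.

Let $v_s\in\mathcal V_s$ be nearest to $f$. Let $\mathcal B_s$ be the event that $v_s$ beats every $u\in\mathcal V_s\cap(f+3sD)$ with $\|u-v_s\|\ge s/4$. Suppose $\mathcal B_s$ holds and $\|g-f\|\le s$. Then $v_s$ takes part in the round and $R(v_s)\le s/4$. If $g'\ne v_s$, one of the two beats the other, so
$$\|g'-v_s\|\le\max\{R(g'),R(v_s)\}\le s/4.$$
In either case $\|g'-f\|\le s/2$.

For $s\ge4r/\varepsilon$, Lemma 3.3, (2.1) and (3.3) give
$$\Pr(\mathcal B_s^c)\le Ce^{Cm(r)-cN\Phi(s)}\le\frac{Ce^{-c'N\Phi(r)}}{N\Phi(s)}.$$
By (3.3) and (3.4), for small $c_0$ all the events $\mathcal B_s$ with $4r/\varepsilon\le s\le2s^*$ hold with probability at least $1-\delta/2$.

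Intersect with the event of Lemma 3.4. By induction, the first round with $s<4r/\varepsilon$ starts within distance $s$ of $f$. That round and the later ones move the point by at most $4s$ in total. Thus $\|\hat f-f\|\le20r/\varepsilon$ with probability at least $1-\delta$.

The procedure does not depend on $r$, so we may let $r$ decrease to the infimum of the solutions of (3.3). The bound $\|\hat f-f\|\le\mathrm{diam}(F)$ always holds. ∎

## 4 The lower bound

In this section, constants may also depend on $A$. We split the noise into smooth pieces of widths $\ell_j$. Observations from narrow pieces will be treated as noiseless, and those from wide pieces carry little information.

**Lemma 4.1.** *Let $W$ be as in Theorem 1.7. There is an integer-valued $J$, defined jointly with $W$, such that $\Pr(J=j)\le Cw_j$. Moreover, if $\ell_j>0$ and $W_j$ has the law of $W$ given $J=j$, then $H^2(W_j,W_j+z)\le Cz^2/\ell_j^2$ for all $z$.*

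**Proof.** If $W_j$ has density $p_j$ and $\sqrt{p_j}$ is absolutely continuous, then $H^2(W_j,W_j+z)\le z^2\int((\sqrt{p_j})')^2$. For $W=V^\sharp$, take the variable $J$ from Definition 1.6. The integral is then $\pi^2/\ell_j^2$.

If $W$ is $A$-regular, put $T=\log_2(G/(1-G))$, so that $T(x_j)=j$. Regularity gives
$$|p'/p|\le A(\log2)T',\qquad|(\log T')'|\le(A+1)(\log2)T'.$$
Hence $T'$ varies by a factor of at most $4^{A+1}$ on $[x_{j-1},x_{j+1}]$, and $T'\le4^{A+1}/\ell_j$ there. Define $J$ by
$$\Pr(J=j\mid W=x)=\cos^2\big(\tfrac\pi2(T(x)-j)\big)\,\mathbf 1\{|T(x)-j|\le1\}.$$
Since $T(W)$ has distribution function $(1+2^{-t})^{-1}$, we have $\Pr(J=j)\asymp w_j$. The function $\sqrt{p_j}$ is Lipschitz and supported on $[x_{j-1},x_{j+1}]$, where $|(\sqrt{p_j})'|\le C\ell_j^{-1}\sqrt{p/w_j}$. Integrating the square proves the claim. ∎

By joint convexity of $H^2$, Lemma 4.1 implies
$$H^2(W,W+z)\le C\Phi(|z|)\qquad(z\neq0).\tag{4.1}$$
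Together with (2.4) and Lemma 2.2, this proves the last assertion of Theorem 1.7.

Translates of $W_j$ have infinite Kullback–Leibler divergence from one another, so we bound the mutual information $I$ directly.

**Lemma 4.2.** *Suppose $H^2(V,V+z)\le\omega z^2$ for all $z$, and let $Z$ be independent of $V$. Then for every $r>0$,*
$$I(Z;Z+V)\le C(q)\,\omega r^2\big(1+\mathbb E|Z/r|^q\big).$$

**Proof.** Rescale so that $r=1$. We use the standard bound (see [4])
$$\mathrm{KL}(P\|Q)\le C(1+\log M)H^2(P,Q)\qquad\text{if }P\le MQ,\tag{4.2}$$
which follows from $t\log t-t+1\le C(1+\log_+t)(\sqrt t-1)^2$.

Let $K$ be the least integer $k\ge0$ with $|Z|\le2^k$. Let $P_k$ be the law of $Z+V$ given $K=k$, or the law of $V$ if that event is null. Put $Q=\frac78\sum_k8^{-k}P_k$. Convexity gives $H^2(P_k,V)\le4^k\omega$ and $H^2(Q,V)\le2\omega$. By (4.2),
$$I(K;Z+V)\le\mathbb E\,\mathrm{KL}(P_K\|Q)\le C\omega\,\mathbb E\big[(K+1)4^K\big].$$

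Given $K=k$, reveal $Z$ by repeatedly bisecting $[-2^k,2^k]$. Before the $i$-th answer, $Z$ lies in an interval of length $2^{k+2-i}$. By convexity, the conditional laws of $Z+V$ for the two possible answers are at squared Hellinger distance at most $4^{k+2-i}\omega$. Applying (4.2) with $Q$ equal to their average shows that this answer contributes at most $C4^{k-i}\omega$ to the information.

The answers determine $Z$, so the chain rule gives $I(Z;Z+V\mid K)\le C\omega\,\mathbb E4^K$. Finally, $(K+1)4^K\le C(q)(1+|Z|^q)$ because $q>2$. ∎

**Proof of Theorem 1.7.** We may assume that $r=\gamma_W(c_2,\delta)/2$ is positive. Then $r\le\mathrm{diam}(F)$ and
$$m(r)+\log(1/\delta)>c_2N\Phi(r).$$

*Case 1: $m(r)<\log(1/\delta)$.* Here $N\Phi(r)\le2\log(1/\delta)/c_2\le2N/c_2$. Choose two functions in $F$ whose difference $h$ has norm $r$. By (4.1), the squared Hellinger distance between the corresponding laws of $(X,Y)$ is
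$$\eta\le C\Phi(r)\,\mathbb E(1+h^2/r^2)=2C\Phi(r).$$
For large $c_2$ we have $\eta\le1$ and $2N\eta\le\frac14\log(1/\delta)$. By Le Cam's two-point bound, under one of the two functions $\|\hat f-f\|\ge r/2$ has probability at least
$$\tfrac14(1-\eta/2)^{2N}\ge\tfrac14e^{-2N\eta}\ge\tfrac14\delta^{1/4}>\delta.$$

*Case 2: $m(r)\ge\log(1/\delta)$.* Now $m(r)\ge\log8$ and $N\Phi(r)\le2m(r)/c_2$. Choose $f_0\in F$ and an $(r/2)$-separated set $f_1,\dots,f_M\in F\cap(f_0+4rD)$ with $\log M=m(r)$. Let $\iota_0,\iota_1,\dots$ be independent and uniform on $\{1,\dots,M\}$, put $\lambda=1/100$, and draw
$$f=(1-\lambda)\sum_{k\ge0}\lambda^kf_{\iota_k}\in F.$$
Such superpositions are used for sparse recovery in [8], and (4.3) below is a bound on projection entropy in the sense of [9].

Two realizations with different $\iota_0$ are at distance at least $(1-\lambda)r/2-8\lambda r>r/3$. So an estimate within $r/6$ of $f$ identifies $\iota_0$.

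Give the learner the labels $J_1,\dots,J_N$ of Lemma 4.1. For $i\in\Lambda=\{i:\ell_{J_i}\le r\}$, also give the exact value $f(X_i)$; the corresponding $Y_i$ then carries no further information. Condition on all the $X_i$ and $J_i$, and let $\xi=(f(X_i))_{i\in\Lambda}$. By the chain rule and the independence of the noise variables, the information about $\iota_0$ is at most
$$I(\iota_0;\xi)+\sum_{i\notin\Lambda}I(f(X_i);Y_i).$$

Given $\iota_0$, the bounded vector $\xi$ is a translate of $\lambda\xi'$, where $\xi'$ has the law of $\xi$. Let $\mathbf g$ be an independent standard gaussian vector in $\mathbb R^\Lambda$, and let $\mathsf h$ denote differential entropy. For $t>0$,
$$I(\iota_0;\xi+\lambda t\mathbf g)=\mathsf h(\xi+\lambda t\mathbf g)-\mathsf h(\xi+t\mathbf g)+|\Lambda|\log(1/\lambda)\le|\Lambda|\log(1/\lambda),$$
because adding independent noise cannot decrease entropy. Mutual information is lower semicontinuous under weak convergence, so letting $t\to0$ gives
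$$I(\iota_0;\xi)\le|\Lambda|\log100.\tag{4.3}$$

For $i\notin\Lambda$, apply Lemma 4.2 with $Z=(f-f_0)(X_i)$ and $\omega=C/\ell_{J_i}^2$. Now average over the $X_i$ and $J_i$, using $\|f-f_0\|_{L_q}\le4Lr$. The total information about $\iota_0$ is at most
$$CN\sum_jw_j\min\{1,r^2/\ell_j^2\}=CN\Phi(r)\le m(r)/6$$
for large $c_2$. By Fano's inequality, any guess of $\iota_0$ is wrong with probability at least $1-\frac16-\frac{\log2}{m(r)}\ge\frac12$. Hence $\Pr(\|\hat f-f\|\ge r/6)\ge1/2$ for some $f\in F$. ∎

## 5 Some remarks

We first illustrate the gain over Theorem 1.2, for fixed $\delta$. Let $W$ be a centred $\mathrm{Beta}(\nu,\nu)$ variable, so that $\nu=1$ is uniform noise. Then $\ell_j\asymp2^{-|j|/\nu}$, and for $r\le1/2$ one recovers the classical Hellinger exponents [11]:
$$\Phi(r)\asymp\begin{cases}r^\nu,&\nu<2,\\ r^2\log(1/r),&\nu=2,\\ r^2,&\nu>2.\end{cases}$$
If $m(r)\asymp r^{-b}$ and $\nu<2$, Theorems 1.5 and 1.7 give $\mathcal E_p\asymp N^{-2/(b+\nu)}$, whereas $\gamma_M^2\asymp N^{-2/(b+2)}$.

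For a high-dimensional example, take the linear functionals indexed by the unit ball of $\ell_1^n$, with an isotropic design satisfying $L_q$–$L_2$ equivalence and $N\le n\le e^{cN}$. Standard entropy estimates give $m(r)\asymp r^{-2}\log n$ at the relevant scales. The same procedure then has error of order
$$(\log n/N)^{1/2}\ \text{ for gaussian or Cauchy noise},\qquad(\log n/N)^{2/3}\ \text{ for uniform noise},$$
and each of these rates is optimal.

### 5.1 The role of the assumptions

*Regularity.* For an irregular law, we prove optimality only among laws with the same dyadic quantiles. No formula based on the $L_2$ geometry of $F$ can give the rate of every individual law. Take $F=\{x\mapsto tx:|t|\le1\}$, and let $W$ be uniform on $[-1,1]\cap(10N)^{-1}\mathbb Z$. If $X$ is standard gaussian, two observations determine $t$ almost surely, because $X_1/X_2$ is irrational. If $X$ is a random sign, the samples generated by $t=0$ and $t=1/(10N)$ are within total variation $1/20$. The two classes are isometric and subgaussian.

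*Centring.* Let $F$ consist of the constants in $[-1,1]$, and let $Y$ have density proportional to $e^{ty}$ on $[-1,1]$, with $t=0$ or $t=c/\sqrt N$. In both cases $W=Y-\mathbb EY$ is log-concave and $\gamma_W\asymp1/N$. The two laws cannot be reliably distinguished, yet their means differ by order $N^{-1/2}$. So the centring condition in Theorem 1.5 cannot be replaced by $\mathbb EW=0$.

*Independence.* Theorem 1.2 allows noise that is merely orthogonal to $\mathrm{span}(F)$, and we claim no better rate for such noise. The two guarantees can, however, be kept together. Let $\tilde f$ be the estimator of Theorem 1.2 and let $r_0^2$ be its error bound. Return $\hat f$ if $\|\hat f-\tilde f\|\le2r_0$, and $\tilde f$ otherwise. Whenever $\|\tilde f-f\|\le r_0$, the result lies within $\min\{3r_0,\|\hat f-f\|\}$ of $f$.

## References

1. Y. Baraud, L. Birgé and M. Sart, A new method for estimation and model selection: $\rho$-estimation, arXiv:1403.6057.
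2. D. Bartl and S. Mendelson, Do we really need the Rademacher complexities?, arXiv:2502.15118.
3. L. Birgé, Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.* 42 (2006).
4. L. Birgé and P. Massart, Minimum contrast estimators on sieves: exponential bounds and rates of convergence, *Bernoulli* 4 (1998).
5. S. Compton and T. Schramm, Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.
6. S. Compton and G. Valiant, Attainability of two-point testing rates for finite-sample location estimation, arXiv:2502.05730.
7. M. Csörgő and P. Révész, Strong approximations of the quantile process, *Ann. Statist.* 6 (1978).
8. K. Do Ba, P. Indyk, E. Price and D. Woodruff, Lower bounds for sparse recovery, *SODA* (2010).
9. D.-J. Feng and H. Hu, Dimension theory of iterated function systems, *Comm. Pure Appl. Math.* 62 (2009).
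10. O. Feng, Y.-C. Kao, M. Xu and R. Samworth, Optimal convex $M$-estimation via score matching, arXiv:2403.16688.
11. I. Ibragimov and R. Has'minskii, *Statistical Estimation: Asymptotic Theory*, Springer, 1981.
12. L. Le Cam, Convergence of estimates under dimensionality restrictions, *Ann. Statist.* 1 (1973).
13. Y. Li and M. Neykov, Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions, arXiv:2611.17744.
14. S. Mendelson, "Local" vs. "global" parameters – breaking the gaussian complexity barrier, *Ann. Statist.* 45 (2017). Statements refer to the arXiv version of April 2015.
15. M. Neykov, On the minimax rate of the Gaussian sequence model under bounded convex constraints, *IEEE Trans. Inform. Theory* 69 (2023).
16. A. Prasadan and M. Neykov, Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints, arXiv:2401.07968.
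17. M. Talagrand, New concentration inequalities in product spaces, *Invent. Math.* 126 (1996).
18. A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
19. Q. Wang and C. Gao, Instance-optimal adaptive location estimation via multiscale mid-summaries, arXiv:2609.20749.
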